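\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\LL{\mathcal L}
\def\FF{\mathcal F}
\def\St{\mathcal S}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{Stationary subspace analysis without a common subspace assumption:
global dimension tests and their optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A stationary subspace of a $p$-vector series with time-varying covariance is spanned by linear combinations whose joint covariance stays constant. The tests of Sundararajan, Pipiras and Pourahmadi recover its dimension $d$ provided that the local stationary subspaces can be taken the same at all times. How to test this proviso was left open. We construct a test of the hypothesis $d\ge r$ that does not need it, has normal critical values, and holds its level uniformly in $p$. The test gives a consistent estimator of $d$ without smoothness or eigenvalue conditions, and a consistent test of the proviso itself. We also study its power when $p$ grows with the sample size $T$. For smoothness $s\ge1/2$, the minimax separation rate is shown to be $(\sqrt{pr^3}/T)^{2s/(4s+1)}+\sqrt{pr/T}$. This holds for bounded $r$ and all $r<p\le T/r$, and for $r$ up to any fixed fraction of $p$ once $T$ exceeds an explicit power of $p$.
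\end{abstract}

\section{Introduction}\label{s:intro}

This work is about deciding from data how many linear combinations of a nonstationary vector time series are jointly stationary. That number is the basic unknown of stationary subspace analysis (SSA). The setting is the varying covariance (VC) model
\begin{equation}\label{e:model}
X_t=A\Big(\frac tT\Big)Y_t,\qquad t=1,\ldots,T,
\end{equation}
in which $A$ is a deterministic $p\times p$ matrix function and the $Y_t$ are independent, with zero mean and identity covariance. Writing $A^2(u)=A(u)A(u)'$, one seeks the largest $d$ for which some $p\times d$ matrix $B$ with orthonormal columns makes $B'A^2(u)B$ free of $u$. The columns of $B$ span a stationary subspace, which need not be unique.

SSA goes back to \citet{bunau}, where, as in \citet{blythe}, $d$ is selected by Gaussian likelihood ratio tests. \citet{sp18} allow serial dependence, optimize a frequency domain criterion, and study a sequential choice of $d$ and its consistency. The work closest to ours is \citet{spp}, abbreviated SPP below. Its authors express a local dimension $d(u)\ge d$ through the signs of the eigenvalues of a symmetric matrix. Their main result, Theorem 4.2, estimates $d(u)$ consistently on an interval where $A^2$ is real analytic and the numbers of positive, negative and zero eigenvalues are constant. This yields $d$ if one subspace serves as a local stationary subspace at all times. SPP pose the testing of that condition as an open problem, and they keep $p$ fixed.

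The later methods of \citet{flumian} and \citet{saarela} take the stationary and nonstationary sources to be uncorrelated, which turns the quadratic constraint on $B$ into a linear one. The first paper treats $d$ as known. The second proposes an estimator for spatial data and assesses it by simulation. We know of no earlier test for $d$ in the model \eqref{e:model} whose level is uniform in $p$ or whose power is shown to be optimal.

We improve on the theorem of SPP in three respects. First, we test for $d$ itself and estimate it consistently (Theorem \ref{t:consistency}). The common subspace, analyticity and eigenvalue conditions are all dropped, $A^2$ may have jumps, and the moment conditions are no stronger than theirs. Second, we solve their open problem by giving a consistent test for a common stationary subspace (Theorem \ref{t:common}). Third, we let $p$ grow and determine how far from the hypothesis $d\ge r$ a model of smoothness $s$ must be for this to be detectable (Theorem \ref{t:minimax}). Our test succeeds at distance of the order
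\begin{equation}\label{e:rate}
\rho_T=\Big(\frac{\sqrt{pr^3}}{T}\Big)^{2s/(4s+1)}+\sqrt{\frac{pr}{T}},
\end{equation}
and no test does better in the ranges of $(T,p,r)$ given in that theorem. Unlike the eigenvalue statistics of SPP, ours requires a nonconvex minimization.

Several of the ideas used come from elsewhere. Estimating a direction on one half of a sample and studentizing along it on the other half is the cross U-statistic device of \citet{kim}. Taking the least favorable value of a nuisance parameter is classical (see, e.g., \citealp{berger}). The exponent $2s/(4s+1)$ and lower bounds based on random bumps are due to Ingster (see \citealp{ingster}). What is added here is a power bound that is uniform over subspaces without logarithmic loss, and a prior showing that the resulting dependence on $p$ and $r$ is unavoidable.

Section \ref{s:model} states the hypotheses, and Section \ref{s:local} compares local and global dimensions. The tests and the estimator are developed in Section \ref{s:inference}, and optimality is treated in Section \ref{s:optimal}. Section \ref{s:conclusion} lists what remains open. Assumptions and the longer proofs are collected in Appendix \ref{s:proofs}.

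\section{Model of interest and dimension hypotheses}\label{s:model}

We work with the model \eqref{e:model} under Assumptions (A) and (Y1) of Appendix \ref{s:assumptions}. In brief, $A^2$ is bounded and left-continuous with a positive definite integral, and $Y_t$ has moments of order $4+2\delta$ for some $\delta\in(0,1]$. A sub-Gaussian condition (Y2) is added only where stated.

For matrices, $\langle G,H\rangle=\tr(G'H)$, $|H|$ is the Frobenius norm and $|H|_{\rm op}$ is the operator norm. For a matrix function on $(0,1]$, we write $H_t=H(t/T)$ and $\|H\|^2=\int_0^1|H(u)|^2du$. Let $\St_r$ be the set of $p\times r$ matrices with $B'B=I_r$. As in SPP, put
\[
M(u)=A^2(u)-\overline A^2,\qquad \overline A^2=\int_0^1A^2(u)du.
\]

\begin{definition}
The \emph{global dimension} $d$ is the largest $r$ such that $B'M(u)B=0$ for some $B\in\St_r$ and all $u$. The \emph{local dimension} $d(u)$ is defined in the same way with $u$ fixed. Either is $0$ if no such $r\ge1$ exists.
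\end{definition}

We shall test $H_0:d\ge r$ for $r=1,\ldots,p$. Departure from $H_0$ is measured by
\begin{equation}\label{e:Delta}
\Delta_r=\min_{B\in\St_r}\|B'MB\|,
\end{equation}
the variation of the covariance in the most nearly stationary $r$-dimensional projection. By compactness of $\St_r$ and left-continuity of $M$, $H_0$ holds if and only if $\Delta_r=0$.

Constants $C,c>0$ may change from line to line. They may depend on the constants in the assumptions and on fixed parameters such as $\ell,\alpha,\gamma,s,L$ below, but never on $T$, $k$, $p$, $r$ or $z$.

\section{Local and global dimensions}\label{s:local}

Proposition 3.1 of SPP states that $d(u)=d_0(u)+\min(d_+(u),d_-(u))$, where $d_0(u)$, $d_+(u)$ and $d_-(u)$ count the zero, positive and negative eigenvalues of $M(u)$. Clearly,
\[
d\le d_*:=\min_u d(u).
\]
If $d(u)$ is constant, then $d=d_*$ says precisely that one subspace of dimension $d(u)$ works for all $u$. This is the condition (3.17) whose testing SPP left open. It can fail badly.

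\begin{example}\label{ex:rotation}
Let $p$ be even and $A^2=I_p+M$, where $M(u)$ is block diagonal with blocks
\[
\frac12\begin{pmatrix}\cos2\pi ju&\sin2\pi ju\\ \sin2\pi ju&-\cos2\pi ju\end{pmatrix},\qquad j=1,\ldots,p/2.
\]
Then $A^2$ is analytic and positive definite, $d_0(u)=0$ and $d_\pm(u)=p/2$. The estimator in Theorem 4.2 of SPP therefore converges to $p/2$. On the other hand, for $b=(x_1,y_1,x_2,y_2,\ldots)'$,
\[
2b'M(u)b=\sum_j\big\{(x_j^2-y_j^2)\cos2\pi ju+2x_jy_j\sin2\pi ju\big\},
\]
which vanishes identically only if $b=0$. Hence $d=0$.
\end{example}

The following description of $d_*$ avoids counting eigenvalues. For a symmetric matrix $H$ with eigenvalues $\lambda_1\le\cdots\le\lambda_p$, let $\psi_r(H)=\max(\lambda_r,-\lambda_{p-r+1},0)$ and $\psi_0(H)=0$.

\begin{lemma}\label{l:local}
We have $d_*\ge r$ if and only if $\|\psi_r(M)\|=0$. Also, $|\psi_r(G)-\psi_r(H)|\le|G-H|$.
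\end{lemma}

\begin{proof}
The inequality $d(u)\ge r$ means that $d_0(u)+d_-(u)\ge r$ and $d_0(u)+d_+(u)\ge r$, that is, $\lambda_r\le0\le\lambda_{p-r+1}$ for $M(u)$. The first claim follows by left-continuity. The second is Weyl's inequality.
\end{proof}

\section{Inference of global dimension}\label{s:inference}

Fix an integer $\ell\ge1$. Split $(0,1]$ into the cells $J_j=((j-1)/k,j/k]$, $j=1,\ldots,k$. Let $\FF_k$ consist of the scalar or matrix functions that are polynomials of degree less than $\ell$ on each cell. Throughout, $T\ge C_\ell k$ for the constant $C_\ell$ in \eqref{e:norms}. The approximation error of a bounded function $H$ is measured by the seminorm
\[
b_k(H)=\min_{G\in\FF_k}\Big(\frac1k\sum_{j=1}^k\sup_{u\in J_j}|H(u)-G(u)|^2\Big)^{1/2},
\]
and we set $b_{k,r}=\sup_{B\in\St_r}b_k(B'MB)\le b_k(M)$. A left-continuous function has at most countably many discontinuities. Hence $b_k(M)\to0$ as $k\to\infty$, by dominated convergence.

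\subsection{Global dimension test}\label{s:test}

Let $\widehat A^2\in\FF_k$ be the least squares fit to the matrices $X_tX_t'$ at the points $t/T$ with $t$ \emph{even}. For $\ell=1$, this consists of the sample covariances within the cells. Let $\widehat M$ be $\widehat A^2$ minus the average of $\widehat A^2_t$ over \emph{odd} $t$. For odd $t$, let $R_t$ be $X_tX_t'$ minus its average over odd $t$. Writing $\sum_o$ for a sum over odd $t$, define
\begin{equation}\label{e:stat}
\zeta_t(B)=\langle B'R_tB,\,B'\widehat M_tB\rangle,\qquad
\widehat\xi(B)=\frac{\sum_o\zeta_t(B)}{(\sum_o\zeta_t(B)^2)^{1/2}},\qquad
\widehat\xi_r=\inf_{B\in\St_r}\widehat\xi(B),
\end{equation}
with $0/0=0$. A large $\widehat\xi(B)$ means that the variation of the covariance of $B'X_t$ found in one half of the sample is confirmed by the other half. We reject $H_0:d\ge r$ when $\widehat\xi_r>z_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function and $0<\alpha\le1/2$. No fourth moment has to be known or estimated separately.

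\begin{proposition}\label{p:level}
Let $B\in\St_r$ satisfy $B'MB\equiv0$. On the event $B'\widehat MB\not\equiv0$,
\[
\sup_z\Big|\PP\big(\widehat\xi(B)\le z\mid X_2,X_4,\ldots\big)-\Phi(z)\Big|\le C(k/T)^{\delta/5}.
\]
Consequently, under $H_0:d\ge r$,
\begin{equation}\label{e:level}
\PP(\widehat\xi_r>z)\le1-\Phi(z)+C(k/T)^{\delta/5},\qquad z\ge0.
\end{equation}
\end{proposition}

The proof is in Appendix \ref{s:proof-level}. The level involves a single $B$, whereas the power involves all $B$ at once. We distinguish two cases:
\begin{equation}\label{e:cases}
\text{(a) }(\nu,D)=(p^2,p^4)\text{ in general};\qquad
\text{(b) }(\nu,D)=(r^2,pr)\text{ if (Y2) holds and }kpr\le T.
\end{equation}

\begin{proposition}\label{p:power}
Fix $\gamma\in(0,1)$. In either case of \eqref{e:cases}, the following holds with probability at least $1-\gamma$. We have $\widehat\xi(B)\ge2z$ for all $z\ge1$ and $B\in\St_r$ such that
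\begin{equation}\label{e:sepB}
\|B'MB\|^2\ge C\Big(b_k(B'MB)^2+\frac{z\sqrt{k\nu D}+z^2D}{T}\Big).
\end{equation}
In particular, $\PP(\widehat\xi_r>z)\ge1-\gamma$ if
\begin{equation}\label{e:sep}
\Delta_r^2\ge C\Big(b_{k,r}^2+\frac{z\sqrt{k\nu D}+z^2D}{T}\Big).
\end{equation}
\end{proposition}

Taking an infimum might seem to make the test conservative. The next result shows that the critical value $z_\alpha$ cannot be lowered.

\begin{proposition}\label{p:exact}
Let $p$ and $A$ be fixed, $k\to\infty$ and $k/T\to0$. If $d\ge r$ and all $B\in\St_r$ with $B'MB\equiv0$ span the same subspace, then $\widehat\xi_r\stackrel d\to\mathcal N(0,1)$.
\end{proposition}

Both propositions are proved in Appendix \ref{s:proof-power}.

\begin{remark}
The set $\{B:\widehat\xi(B)\le z_\alpha\}$ is a confidence set that does not require uniqueness. By Proposition \ref{p:level}, it contains any given $B$ with $B'MB\equiv0$ with probability at least $1-\alpha-C(k/T)^{\delta/5}$. By Proposition \ref{p:power}, with probability at least $1-\gamma$ all its members are nearly stationary, in that they violate \eqref{e:sepB} for $z=\max(z_\alpha,1)$.
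\end{remark}

\subsection{Estimation of global dimension}

For a threshold $z\ge1$, and with the convention $\widehat\xi_{p+1}=\infty$, let
\[
\widehat d=\min\{r\ge0:\ \widehat\xi_{r+1}>z\}.
\]

\begin{corollary}\label{c:finite}
If $d=p$, or if \eqref{e:sep} holds for $r=d+1$, then
\[
\PP(\widehat d\ne d)\le d\big\{1-\Phi(z)+C(k/T)^{\delta/5}\big\}+\gamma.
\]
\end{corollary}

\begin{proof}
Apply \eqref{e:level} for $r=1,\ldots,d$, and Proposition \ref{p:power} for $r=d+1$ if $d<p$.
\end{proof}

For fixed $p$ we obtain the counterpart of Theorem 4.2 of SPP, with the global dimension as the limit. It applies, for instance, to Example \ref{ex:rotation}.

\begin{theorem}\label{t:consistency}
Let $p$ and $A$ be fixed and assume only (A) and (Y1). If $k\to\infty$, $k/T\to0$, $z\to\infty$ and $z^2/T\to0$, then $\PP(\widehat d=d)\to1$.
\end{theorem}

\begin{proof}
If $d<p$, then $\Delta_{d+1}>0$, while in case (a) the right-hand side of \eqref{e:sep} tends to $0$ for every $\gamma$. Corollary \ref{c:finite} gives the result.
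\end{proof}

\subsection{Test for a common stationary subspace}

We now test $d=d_*$ against $d<d_*$. If $d_*$ is given, this is the test of Section \ref{s:test} with $r=d_*$. Otherwise, guided by Lemma \ref{l:local}, let
\[
\widehat d_*=\max\big\{r:\ \|\psi_r(\widehat M)\|\le1/\log T\big\},
\]
and reject when $\widehat\xi_{\widehat d_*}>z_\alpha$, with $\widehat\xi_0=0$.

\begin{theorem}\label{t:common}
Let $p$ and $A$ be fixed, with $b_k(M)=O(k^{-s})$ for some $s>0$. Let $k=\lfloor T^\omega\rfloor$ with $\omega\in(0,1)$. Then $\PP(\widehat d_*=d_*)\to1$, and
\[
\limsup_{T\to\infty}\PP(\widehat\xi_{\widehat d_*}>z_\alpha)\le\alpha\quad\text{if }d=d_*,\qquad
\PP(\widehat\xi_{\widehat d_*}>z_\alpha)\to1\quad\text{if }d<d_*.
\]
If $d=d_*\ge1$ and the stationary subspace is unique, the rejection probability tends to $\alpha$.
\end{theorem}

\begin{proof}
Lemmas \ref{l:bias} and \ref{l:uniform}, the latter with $B=I_p$, give $\|\widehat M-M\|=O_p(k^{-s}+\sqrt{k/T})=o_p(1/\log T)$. By Lemma \ref{l:local}, $\|\psi_r(\widehat M)\|$ is $o_p(1/\log T)$ for $r\le d_*$ and has a positive limit for $r>d_*$. Hence $\PP(\widehat d_*=d_*)\to1$. If $d_*=0$, nothing remains to be shown. Otherwise apply Propositions \ref{p:level}--\ref{p:exact} with $r=d_*$.
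\end{proof}

The condition on $b_k(M)$ holds if $A^2$ is H\"older continuous of any order or has bounded variation. If $d(u)$ is constant on a subinterval, restricting the integral in $\|\psi_r(\widehat M)\|$ to that subinterval estimates this constant consistently, by the same proof. The quantity targeted by SPP is thus also recovered without analyticity.

\section{Optimality of global dimension test}\label{s:optimal}

Fix $s\in[1/2,\ell]$ and $L>0$. Let $\mathcal C_r$ be the class of $A$ satisfying (A) and
\[
b_{k,r}\le Lk^{-s}\quad\text{for all }k\ge1.
\]
Taylor's formula and the Cauchy--Schwarz inequality on each cell give
\begin{equation}\label{e:taylor}
b_k(H)\le k^{-j}\|H^{(j)}\|,\qquad j=1,\ldots,\ell.
\end{equation}
So for integer $s$, the condition holds if the functions $B'A^2B$ lie in a Sobolev ball of order $s$. It also holds for H\"older balls of order $s$ and, when $s=1/2$, for functions of total variation at most $L$.

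For standard normal $Y_t$, define the minimax testing risk
\[
\mathcal R(\rho)=\inf_\varphi\Big\{\sup_{A\in\mathcal C_r,\ d\ge r}\EE\varphi+\sup_{A\in\mathcal C_r,\ \Delta_r\ge\rho}\EE(1-\varphi)\Big\},
\]
where the infimum is over all tests. We assume $pr\le T$ and put $k_T=(T/\sqrt{pr^3})^{2/(4s+1)}$. Then $1\le k_T\le T^{2/3}$, and
\begin{equation}\label{e:kT}
k_T^{-2s}=\frac{\sqrt{k_Tpr^3}}T,\qquad \rho_T=k_T^{-s}+\sqrt{\frac{pr}T},
\end{equation}
with $\rho_T$ as in \eqref{e:rate}. The first term of $\rho_T$ is at least the second exactly when $k_T\ge p/r$.

\begin{proposition}\label{p:lower}
Fix $a\ge1$ and $\gamma\in(0,1)$. Let $r<p$, $pr\le T$, $q=p-r$ and $r_0=\min(r,q)$. Then $\mathcal R(\rho)\ge1-\gamma$ in each of the following situations:
\begin{enumerate}
\item[(i)] $p/r\le k_T\le aT/(pr^2)$ and $\rho^2\le c\sqrt{k_Tqr_0^3}/T$;
\item[(ii)] $\rho^2\le cq/T$.
\end{enumerate}
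\end{proposition}

The proof is in Appendix \ref{s:proof-lower}. For (i) with $r\le q$, the last $q$ components of $X_t$ are regressed on the first $r$, with a random time-varying coefficient $\Theta(u)$. Under the null hypothesis, $V'\Theta(u)$ is antisymmetric for a hidden $q\times r$ matrix $V$. The variance removed from the symmetric part is added to the antisymmetric part. Because of this balance, the hidden structure is hard to detect even when $r$ is comparable to $p$.

\begin{theorem}\label{t:minimax}
Fix $\alpha\in(0,1/2]$, $\gamma,\eta\in(0,1)$ and $a\ge1$. Let $1\le r\le p$ and $pr\le T$.
\begin{enumerate}
\item[(i)] Assume (Y2) and $T\ge C_\ell^3$, and take $k=\lfloor\min\{k_T,(T/(pr))^{1/(2s)}\}\rfloor$. The test $\widehat\xi_r>z_\alpha$ has level at most $\alpha+CT^{-\delta/15}$. Its power is at least $1-\gamma$ at every $A\in\mathcal C_r$ with $\Delta_r\ge C\rho_T$.
\item[(ii)] Let $r\le(1-\eta)p$. If $r\le a$, or if $p/r\le k_T\le aT/(pr^2)$, then $\mathcal R(c\rho_T)\ge1-\gamma$.
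\end{enumerate}
\end{theorem}

\begin{proof}
(i) Since $s\ge1/2$, we have $kpr\le T$ and $k/T\le T^{-1/3}\le1/C_\ell$. The level follows from \eqref{e:level}. By \eqref{e:kT}, $k^{-s}\le2^s\rho_T$ and $(\sqrt{kpr^3}+pr)/T\le\rho_T^2$. Hence \eqref{e:sep} holds in case (b) with $z=\max(z_\alpha,1)$.

(ii) We have $q\ge\eta p$ and $r_0\ge\eta r$. If $p/r\le k_T\le aT/(pr^2)$, then $\rho_T^2\le4\eta^{-2}\sqrt{k_Tqr_0^3}/T$, and Proposition \ref{p:lower}(i) applies. Now let $r\le a$. If $k_T\ge p/r$, then
\[
T=k_T^{2s}\sqrt{k_Tpr^3}\ge k_Tpr\ge k_Tpr^2/a,
\]
which is the situation just treated. If $k_T<p/r$, then $\rho_T^2\le4pr/T\le4aq/(\eta T)$, and Proposition \ref{p:lower}(ii) applies.
\end{proof}

For bounded $r<p$, the condition $r\le(1-\eta)p$ holds with $\eta=1/(a+1)$, so the rate is determined for all $p\le T/r$. For growing $r$, the second condition in (ii) holds when
\[
T\ge\max\big\{p^{2s+1}r^{1-2s},\ r(pr)^{4s/(4s-1)}\big\}.
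\]
For example, if $s=1$, then $T\ge p^{11/3}$ suffices. For $r=1$, a prescribed direction can be tested at the rate $T^{-2s/(4s+1)}$. Not knowing the direction thus replaces $T$ by $T/\sqrt p$, until the term $\sqrt{p/T}$ takes over at $p=T^{1/(2s+1)}$.

\begin{remark}
If $s$ is unknown, one can combine resolutions as in \citet{spokoiny}. Let $n$ be the number of dyadic $k\le T^{2/3}$, and reject if $\widehat\xi_r>z_{\alpha/n}$ for one of them. The error terms in \eqref{e:level} form a geometric series, so the level is still at most $\alpha+CT^{-\delta/15}$. For $T\ge16$ we have $z_{\alpha/n}^2\le C\log\log T$. By \eqref{e:sep}, the power statement in (i) then holds for each $s\in[1/2,\ell]$, with $p$ replaced by $p\log\log T$ both in $\rho_T$ and in the condition $pr\le T$.
\end{remark}

\section{Concluding remarks}\label{s:conclusion}

The global dimension of the VC model can be tested and estimated without passing through local eigenvalues, and the gap between local and global dimensions can be tested as well. The cost of searching over subspaces is identified up to constants in the ranges of Theorem \ref{t:minimax}(ii).

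Some questions remain. We do not know whether $\rho_T$ is optimal when $r/p\to1$, or when $r$ grows and $T$ is below the stated threshold. The guarantees concern the exact infimum in \eqref{e:stat}. A numerical local minimum keeps the power but may inflate the level, and we have not studied computation or finite-sample performance by simulation. Serial dependence and varying means are also outside our results.

\appendix
\section{Proofs}\label{s:proofs}

\subsection{Assumptions and notation}\label{s:assumptions}

Fix $\Lambda\ge2$, $\kappa\ge1$ and $\delta\in(0,1]$.
\begin{itemize}
\item[(A)] $A^2$ is left-continuous on $(0,1]$, $A^2(u)\preceq\Lambda I_p$ for all $u$, and $\overline A^2\succeq\Lambda^{-1}I_p$.
\item[(Y1)] The $Y_t$ are independent, $\EE Y_t=0$ and $\EE Y_tY_t'=I_p$. For every symmetric $H$, the variable $Q=Y_t'HY_t-\tr H$ satisfies $\EE Q^2\ge\kappa^{-2}|H|^2$ and $\EE|Q|^{2+\delta}\le(\kappa|H|)^{2+\delta}$.
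\item[(Y2)] In addition, the entries of $Y_t$ are independent and $\EE\exp(Y_{i,t}^2/\kappa^2)\le2$.
\end{itemize}
SPP take i.i.d.\ entries with $4+\epsilon$ moments and $\mu_4=\mathrm{Var}(Y_{i,t}^2)>0$. This implies (Y1) with $\delta=\min(\epsilon/2,1)$ and $\kappa$ free of $p$. Indeed, $\EE Q^2\ge\min(\mu_4,2)|H|^2$, and the upper bound is the inequality of \citet{whittle}.

Let $T_o$ be the number of odd times, $\langle G,H\rangle_o=T_o^{-1}\sum_o\langle G_t,H_t\rangle$, and $\|\cdot\|_o$ the associated seminorm. The subscript $e$ refers to even times. For a polynomial $g$ of degree less than $\ell$, the supremum and the total variation of $g^2$ on $J_j$ are at most $Ck\int_{J_j}g^2$. Comparing Riemann sums with integrals cell by cell, we find $C_\ell$ such that, for $T\ge C_\ell k$ and $G\in\FF_k$,
\begin{equation}\label{e:norms}
\sup_u|G(u)|^2\le Ck\|G\|^2,\qquad
\big|\|G\|_i^2-\|G\|^2\big|\le\frac{C_\ell k}{2T}\|G\|^2,\quad i=o,e.
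\end{equation}

Let $\Pi$ be the least squares projection on $\FF_k$ for $\|\cdot\|_e$, and let $\LL H$ be $\Pi H$ minus its average over odd times. Then $\LL$ annihilates constants, and $\|\LL H\|_o\le2\|H\|_e$ by \eqref{e:norms}. Since $\LL=\LL\Pi$, there is an adjoint $\LL^*$ with values in $\FF_k$ such that $\langle G,\LL H\rangle_o=\langle\LL^*G,H\rangle_e$ and $\|\LL^*G\|_e\le2\|G\|_o$. These operators act entrywise, so they commute with
\[
H\mapsto H^B:=BB'HBB'.
\]
Note that $|H^B|=|B'HB|$. Put $E_t=X_tX_t'-A^2_t$ and let $\overline E$ be its average over odd times. Then $\widehat M=\LL M+\LL E$ and $\sum_o\widehat M_t=0$. We also use the random seminorms
\[
F_o(H)=\Big|\sum\nolimits_o\langle E_t,H_t\rangle\Big|+\Big(\sum\nolimits_o\langle E_t-\overline E,H_t\rangle^2\Big)^{1/2},\qquad
F_e(H)=\Big|\sum\nolimits_e\langle E_t,H_t\rangle\Big|.
\]

The following standard facts are used (see, e.g., \citealp{vershynin,blm}). A subset of the unit ball of an $n$-dimensional normed space has an $\epsilon$-net of size at most $(1+2/\epsilon)^n$. A $1$-Lipschitz function of a standard normal vector has variance at most $1$, and exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. An $m\times n$ standard normal matrix $Z$ satisfies
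\begin{equation}\label{e:opnorm}
\PP(|Z|_{\rm op}>\sqrt m+\sqrt n+x)\le e^{-x^2/2}.
\end{equation}
We also use the inequality of \citet{bahr}: $\EE|\sum\eta_t|^w\le2\sum\EE|\eta_t|^w$ for independent centered variables and $1\le w\le2$.

\subsection{Proof of Proposition \ref{p:level}}\label{s:proof-level}

Condition on the even observations. Let $H=B'\widehat MB\not\equiv0$ and $\eta_t=\langle B'E_tB,H_t\rangle$. The matrix $\Sigma=B'A^2_tB=B'\overline A^2B$ does not depend on $t$, and its eigenvalues lie in $[\Lambda^{-1},\Lambda]$. Hence
\[
\zeta_t(B)=\eta_t-\langle B'\overline EB,H_t\rangle,\qquad \sum\nolimits_o\zeta_t(B)=\sum\nolimits_o\eta_t.
\]
The $\eta_t$ are independent centered quadratic forms in $Y_t$, with matrices of norm $|\Sigma^{1/2}H_t\Sigma^{1/2}|$. By (Y1) and \eqref{e:norms},
\[
v^2:=\sum\nolimits_o\EE\eta_t^2\ge c\sum\nolimits_o|H_t|^2,\qquad
v^{-2-\delta}\sum\nolimits_o\EE|\eta_t|^{2+\delta}\le C(k/T)^{\delta/2}=C\epsilon^{5/2},
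\]
where $\epsilon=(k/T)^{\delta/5}$. We may assume $\epsilon\le1/4$. By the Berry--Esseen theorem, the distribution function of $\sum_o\eta_t/v$ is uniformly within $C\epsilon^{5/2}$ of $\Phi$.

The von Bahr--Esseen inequality with $w=1+\delta/2\le3/2$ gives
\[
\PP\Big(\Big|v^{-2}\sum\nolimits_o\eta_t^2-1\Big|>\epsilon\Big)\le C\epsilon^{5/2}\epsilon^{-3/2}=C\epsilon.
\]
Moreover, $\sum_o\langle B'\overline EB,H_t\rangle^2$ has mean at most $Cv^2/T$. It thus exceeds $\epsilon^2v^2$ with probability at most $C/(T\epsilon^2)\le C\epsilon$. By the triangle inequality,
\begin{equation}\label{e:denominator}
\PP\Big(\Big|v^{-1}\Big(\sum\nolimits_o\zeta_t(B)^2\Big)^{1/2}-1\Big|>2\epsilon\Big)\le C\epsilon.
\end{equation}
Since $\sup_z|\Phi((1\pm2\epsilon)z)-\Phi(z)|\le C\epsilon$, the first claim follows. For \eqref{e:level}, note that $\widehat\xi_r\le\widehat\xi(B)$, and that $\widehat\xi(B)=0$ when $H\equiv0$. \hfill$\Box$

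\subsection{Proofs of Propositions \ref{p:power} and \ref{p:exact}}\label{s:proof-power}

The proofs use Lemmas \ref{l:bias} and \ref{l:uniform} of Appendix \ref{s:aux}. Let $S(B)$ and $\sigma(B)$ be the numerator and denominator of $\widehat\xi(B)$, and put $x=x(B)=\sqrt T\|M^B\|$. Since $\sum_o\widehat M_t=0$,
\begin{equation}\label{e:decomp}
S(B)=T_o\langle M^B,\LL M^B\rangle_o+T_o\langle E,(\LL^*M)^B\rangle_e+\sum\nolimits_o\langle E_t,\widehat M_t^B\rangle.
\end{equation}
The matrix $R_t-(E_t-\overline E)$ is $A_t^2$ minus its average over odd times, so
\begin{equation}\label{e:residual}
|R_t-(E_t-\overline E)|_{\rm op}\le\Lambda.
\end{equation}

\medskip\noindent{\sc Proof of Proposition \ref{p:power}:}
Apply Lemma \ref{l:uniform} to $F_e$ with $H=\LL^*M$. Conditionally on the even observations, apply its bound \eqref{e:unif1} also to $F_o$ with $H=\widehat M$. With $\gamma/3$ in place of $\gamma$, all the resulting bounds hold on an event of probability at least $1-\gamma$ that does not depend on $B$ or $z$. We work on this event.

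Let $B$ satisfy \eqref{e:sepB} with a large constant, so that \eqref{e:bias} holds for $H=M^B$. With $y=\sqrt{k\nu+D}$, we get
\[
\sqrt T\|\widehat M^B\|\le C(x+y),\qquad \sqrt T\|(\LL^*M)^B\|\le Cx.
\]
The first term of \eqref{e:decomp} is at least $x^2/8$. The other two are at most $C\sqrt D(x+y)$ in absolute value. As $\widehat M^B_t$ has rank at most $r\le D$, \eqref{e:residual} gives
\[
\sigma(B)\le F_o(\widehat M^B)+\Lambda\sqrt r\Big(\sum\nolimits_o|\widehat M^B_t|^2\Big)^{1/2}\le C\sqrt D(x+y).
\]
Therefore $S(B)>0$ and $\widehat\xi(B)\ge2z$ as soon as $x^2\ge C'z\sqrt D(x+y)$ for a suitable $C'$. This follows from \eqref{e:sepB}, which makes $x^2$ exceed large multiples of both $z^2D$ and $z\sqrt D\,y$. \hfill$\Box$

\medskip\noindent{\sc Proof of Proposition \ref{p:exact}:}
Let $B_0\in\St_r$ satisfy $B_0'MB_0\equiv0$. We first show that
\begin{equation}\label{e:sigma0}
\PP(\sigma(B_0)\ge c\sqrt k)\to1.
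\end{equation}
Let $b$ be a column of $B_0$, and let $w$ be the vector of $w_t=b'E_tb$ for even $t$. Its entries are independent, with variances bounded below and moments of order $2+\delta$ bounded above. We have $b'\widehat Mb=\LL w$. By \eqref{e:norms}, $T\|\LL w\|_o^2\ge c\,w'Ww$, where $W$ is the projection matrix of rank $k\ell-1$ on the elements of $\FF_k$ with zero average over even times. The form $w'Ww$ has mean at least $c(k\ell-1)$. Its off-diagonal part has variance at most $C\tr W^2\le Ck$. Its centered diagonal part has absolute moment of order $1+\delta/2$ at most $C\sum W_{tt}^{1+\delta/2}\le Ck$. Thus $w'Ww\ge ck$ with probability tending to $1$, and \eqref{e:denominator} yields \eqref{e:sigma0}. In particular, $\widehat\xi(B_0)\stackrel d\to\mathcal N(0,1)$ by Proposition \ref{p:level}.

The entries of all $B'MB$ lie in the finite-dimensional span of the entries of $M$. On this span the seminorms $b_k$ tend to $0$ pointwise, hence uniformly on its unit sphere. So $b_k(B'MB)\le o(1)\|B'MB\|$ uniformly in $B$.

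The bounds that follow are uniform over the $B$ with $\widehat\xi(B)\le\widehat\xi(B_0)=O_p(1)$. Proposition \ref{p:power} gives $x^2=O_p(\sqrt k)$. Hence $\|B'MB\|=o_p(1)$ and, by uniqueness and compactness, $|BB'-B_0B_0'|=o_p(1)$. By \eqref{e:decomp} and Lemmas \ref{l:bias} and \ref{l:uniform},
\[
S(B)\ge-O_p(x)+\sum\nolimits_o\langle E_t,(\LL E)^B_t\rangle.
\]
The last sum equals $S(B_0)$ at $B=B_0$. It is a quadratic form in $BB'$, whose coefficients have second moments $O(T\EE\|\LL E\|^2)=O(k)$ by independence of the two halves. Thus $S(B)\ge S(B_0)-o_p(\sqrt k)$. By \eqref{e:residual} and the last assertion of Lemma \ref{l:uniform},
\[
|\sigma(B)-\sigma(B_0)|\le O_p(\sqrt T)\|\widehat M^B-\widehat M^{B_0}\|
\le O_p\big(x+\sqrt k\,|BB'-B_0B_0'|\big)=o_p(\sqrt k).
\]
With \eqref{e:sigma0}, this gives $\widehat\xi(B)\ge\widehat\xi(B_0)-o_p(1)$. Hence $\widehat\xi_r=\widehat\xi(B_0)+o_p(1)$. \hfill$\Box$

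\subsection{Proof of Proposition \ref{p:lower}}\label{s:proof-lower}

It suffices to find priors on the two hypotheses under which the laws of the data are within $\gamma$ in total variation. We use the Gaussian integral
\begin{equation}\label{e:gauss}
\int\frac{d\mathcal N(0,I-Q)}{d\mathcal N(0,I)}\,\frac{d\mathcal N(0,I-\widetilde Q)}{d\mathcal N(0,I)}\,d\mathcal N(0,I)=\det(I-Q\widetilde Q)^{-1/2},
\end{equation}
valid for symmetric $Q,\widetilde Q$ of operator norm less than $1$.

\medskip\noindent{\sc Proof of part (i):}
Suppose first that $r\le q$, and write $k=k_T$. Since $k\log k\le k^{3/2}\le T$, we have
\begin{equation}\label{e:range}
k\ge q/r,\qquad k(qr^2+\log k)\le(a+1)T,\qquad \sqrt{kqr^3}/T\le k^{-2s}.
\end{equation}
Only these properties of $k$ will be used. Put
\[
K=\lceil C_0k\rceil,\qquad \tau^2=\frac{c_1}T\sqrt{\frac{kq}r}\le\frac{c_1k}T.
\]
We choose a small $\epsilon_0$ first, then a large $C_0$, then a small $c_1$. A probability or distance is called negligible if it is then at most $\gamma/10$.

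\emph{Step 1: the priors.}
Fix a nonzero $C^\infty$ function $\phi$ with compact support in $(0,1)$, $|\phi|\le1$ and $\int\phi=0$. For $q\times r$ matrices $G_1,\ldots,G_K$, let
\[
\phi_j(u)=\phi(2Ku-K-j+1),\qquad \Theta(u)=\tau\sum_{j=1}^K\phi_j(u)G_j,\qquad f(u)=\tau\sqrt r\,\phi(2u).
\]
The functions $f,\phi_1,\ldots,\phi_K$ have disjoint supports. Under the alternative, the $G_j$ are independent standard normal matrices, and $A^2$ is
\[
\Sigma_1=\begin{pmatrix}(1+f)I_r&\Theta'\\ \Theta&(1-f)I_q+\Theta\Theta'\end{pmatrix}.
\]

Under the null hypothesis, let $V$ be the first $r$ columns of a Haar distributed element of $SO(q)$. The operator $\mathcal T_VG=VG'V$ on $\RR^{q\times r}$ is self-adjoint and has norm at most $1$. Given $V$, draw the $G_j$ independently from $\mathcal N(0,I-\mathcal T_V)$, and let $A^2$ be
\[
\Sigma_0=\Sigma_1-\diag(0,\,VV'\Theta\Theta'VV').
\]
For symmetric $Q$ we have $\mathcal T_V(VQ)=VQ$, so $\langle G_j,VQ\rangle=0$ almost surely. Thus $V'\Theta$ is antisymmetric. For $B=2^{-1/2}(I_r\ \ V')'\in\St_r$, it follows that
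\[
B'\Sigma_0B=I_r+\tfrac12(V'\Theta+\Theta'V)=I_r,
\]
so $d\ge r$.

Let $\mathcal G$ be the event that $|(G_1\ \cdots\ G_K)|_{\rm op}\le5\sqrt{Kr}$ and $\tau\max_j|G_j|_{\rm op}\le\epsilon_0$. This is a symmetric convex set. Under both priors (given $V$), the covariance of the $G_j$ is at most $2I$. By Anderson's inequality, $\PP(\mathcal G)$ is therefore at least its value for covariance $2I$. By \eqref{e:range}, $Kr\ge C_0q$ and $\tau^2(q+\log K)\le Cc_1$. Hence \eqref{e:opnorm} shows that $\PP(\mathcal G^c)$ is negligible under both priors. We also have $|f|\le\epsilon_0$. On $\mathcal G$, then, $|\Sigma_i-I_p|_{\rm op}\le1/2$, so (A) holds, and
\begin{equation}\label{e:frame}
\frac1K\sum_j|Q'G_j|^2\le25r|Q|^2\quad\text{for every matrix $Q$ with $q$ rows}.
\end{equation}

\emph{Step 2: smoothness.}
Let $B=(B_1'\ \ B_2')'$ be any matrix with blocks of $r$ and $q$ rows such that $|B|_{\rm op}\le1$ and $|B_2|^2\le r$. On $\mathcal G$, \eqref{e:frame} gives, for $i=0,1$,
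\begin{gather*}
B'(\Sigma_i(u)-I_p)B=\phi(2u)Q_0+\sum_j\big(\phi_j(u)Q_j+\phi_j(u)^2\widetilde Q_j\big),\\
|Q_0|^2+\frac1K\sum_j\big(|Q_j|^2+|\widetilde Q_j|^2\big)\le C\tau^2r^2.
\end{gather*}
For $n\ge K$, \eqref{e:taylor} bounds $b_n$ of this function by $C(K/n)^\ell\tau r$. For $n<K$, the support of each $\phi_j$ meets at most two cells, so approximation by $0$ gives the bound $C(K/n)^{1/2}\tau r$. Since $1/2\le s\le\ell$, both bounds are at most $C(K/n)^s\tau r$. By \eqref{e:range}, $\tau r\le\sqrt{c_1}k^{-s}$. Thus both models belong to $\mathcal C_r$ on $\mathcal G$ if $c_1$ is small.

\emph{Step 3: separation under the alternative.}
For $B\in\St_r$, define $\Psi(B)\ge0$ by
\[
\Psi(B)^2=(|B_1|^2-|B_2|^2)^2+\frac1K\sum_j|B_2'G_jB_1+B_1'G_j'B_2|^2.
\]
We have
\[
B'\Sigma_1B-I_r=f\,(B_1'B_1-B_2'B_2)+(B_2'\Theta B_1+B_1'\Theta'B_2)+B_2'\Theta\Theta'B_2.
\]
The first two terms have zero integrals and disjoint supports. On $\mathcal G$, the third has norm at most $5\epsilon_0\tau r$ by \eqref{e:frame}, and centering does not increase this norm. Using $r|Q|^2\ge(\tr Q)^2$ for the first term, we obtain
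\begin{equation}\label{e:Psi}
\|B'MB\|\ge2^{-1/2}\|\phi\|\,\tau\Psi(B)-5\epsilon_0\tau r.
\end{equation}

A direct computation gives $\EE|B_2'G_jB_1+B_1'G_j'B_2|^2=2|B_1|^2|B_2|^2+2|B_1B_2'|^2$. Hence
\[
\EE\Psi(B)^2\ge|B_1|^4+|B_2|^4\ge r^2/2.
\]
As a function of $(G_j)$, $\Psi(B)$ is $2K^{-1/2}$-Lipschitz. For $K\ge400$, it follows that $\EE\Psi(B)\ge0.7r$ and $\PP(\Psi(B)<0.6r)\le e^{-Kr^2/800}$. On $\mathcal G$, \eqref{e:frame} gives $|\Psi(B)-\Psi(\widetilde B)|\le24r|B-\widetilde B|_{\rm op}$. The set $\St_r$ has a $1/240$-net of size at most $481^{2qr}\le e^{13qr}$. So $\min_B\Psi(B)\ge r/2$ on $\mathcal G$, except with probability at most $\exp(13qr-Kr^2/800)$. This is negligible because $Kr^2\ge C_0qr$. For small $\epsilon_0$, \eqref{e:Psi} then yields
\[
\Delta_r^2\ge c\tau^2r^2=cc_1\sqrt{kqr^3}/T.
\]

\emph{Step 4: replacing $\Sigma_0$ by $\Sigma_1$.}
The two functions agree and are nonrandom on $(0,1/2]$. For $t>T/2$, write $X_t=(U_t',W_t')'$, where $U_t\sim\mathcal N(0,I_r)$ in both models. Given $U_t$, the vector $W_t$ is normal with mean $\Theta_tU_t$. Its covariance is $I_q$ under $\Sigma_1$ and $I_q-VV'\Theta_t\Theta_t'VV'$ under $\Sigma_0$. For fixed $(V,G_1,\ldots,G_K)$ in $\mathcal G$, the Kullback--Leibler divergence between the two laws of the sample is thus at most $\sum_t|V'\Theta_t\Theta_t'V|^2$. By Anderson's inequality and \eqref{e:opnorm}, the mean of this sum under the null prior is at most
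\[
T\tau^4r\,\EE|V'G_1|_{\rm op}^4\le CT\tau^4r^3=Cc_1^2kqr^2/T\le Cc_1^2.
\]
By Pinsker's inequality, generating the null data from $\Sigma_1$ changes their law negligibly. Note that $\Sigma_1$ is positive definite for all values of the $G_j$. It remains to compare the two priors on $(G_j)$, without conditioning, in the model $\Sigma_1$.

\emph{Step 5: reduction to a Gaussian shift.}
Given the $U_t$, whose law is free of $(G_j)$, a sufficient statistic is
\[
S_j=\sum_t\phi_j(t/T)W_tU_t'\stackrel d=\tau G_j\Gamma_j+Z_j\Gamma_j^{1/2},\qquad
\Gamma_j=\sum_t\phi_j(t/T)^2U_tU_t',\qquad j=1,\ldots,K.
\]
Here and below, $Z_j$ and $\widetilde Z_j$ are independent standard normal matrices. Each $\Gamma_j$ has at most $T/K+1$ nonzero terms. By \eqref{e:opnorm} and \eqref{e:range}, $\max_j|\Gamma_j|_{\rm op}\le C_1T/k$ except with negligible probability, where $C_1$ does not depend on $c_1$. On this event $\tau^2\Gamma_j\preceq\beta I_r$, with $\beta=C_1c_1\sqrt{q/(kr)}$. Then $S_j$ can be simulated from $N_j=\sqrt\beta G_j+Z_j$ as
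\[
\tau\beta^{-1/2}N_j\Gamma_j+\widetilde Z_j(\Gamma_j-\tau^2\beta^{-1}\Gamma_j^2)^{1/2}.
\]
It therefore suffices to compare the two laws of $(N_1,\ldots,N_K)$.

\emph{Step 6: the second moment.}
Put $\theta=\beta/(1+\beta)$. The matrices $N_j/\sqrt{1+\beta}$ are i.i.d.\ $\mathcal N(0,I)$ under the alternative. Under the null prior, given $V$, they are i.i.d.\ $\mathcal N(0,I-\theta\mathcal T_V)$. Let $\widetilde V$ be an independent copy of $V$. Since $\mathcal T_V\mathcal T_{\widetilde V}G=(V\widetilde V')G(\widetilde V'V)$, the $m$th power of this operator has trace $t_m^2$, where $t_m=\tr((\widetilde V'V)^m)$. By \eqref{e:gauss}, the chi-squared divergence between the two laws satisfies
\[
1+\chi^2=\EE\det(I-\theta^2\mathcal T_V\mathcal T_{\widetilde V})^{-K/2}=\EE e^\Xi,\qquad
\Xi=\frac K2\sum_{m\ge1}\frac{\theta^{2m}}m\,t_m^2.
\]
The matrix $\widetilde V'V$ is the leading $r\times r$ block of a Haar element of $SO(q)$. For $\theta\le1/8$, Lemma \ref{l:haar} and the triangle inequality give
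\[
\|\Xi\|_{\exp}\le CK\frac rq\sum_{m\ge1}(4\theta)^{2m}\le CK\beta^2\frac rq\le Cc_1^2,
\]
where $\|\cdot\|_{\exp}$ is the Orlicz norm defined before that lemma. By Jensen's inequality, $\EE e^\Xi\le2^{Cc_1^2}$ for small $c_1$. So the total variation distance is negligible.

Finally, condition the null prior on $\mathcal G$, and the alternative prior on $\mathcal G$ and the event of Step 3. The resulting priors are supported on the two hypotheses. Adding the six negligible terms above shows that the laws of the data are within $\gamma$. This proves (i) for $r\le q$.

If $r>q$, then \eqref{e:range} holds with $r_0=q$ in place of $r$. Use the construction for $r_0$ on $2q$ coordinates, and append $r-q$ independent standard normal coordinates. The null models then have $d\ge r$. Every $r$-dimensional subspace meets the span of the first $2q$ coordinates in dimension at least $q$, so the separation of Step 3 is retained. Step 2 applies to the first $2q$ rows of any $B\in\St_r$, because $|B_2|^2\le q=r_0$. \hfill$\Box$

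\medskip\noindent{\sc Proof of part (ii):}
This is the usual spiked covariance argument. Let $n=q+1$ and $\epsilon^2=c_1n/T$, and let $v$ be uniform on $\{\pm n^{-1/2}\}^n$. Take
\[
A^2=I_p+\epsilon\phi\,\diag(0_{r-1},I_n-vv'),\qquad A^2=I_p+\epsilon\phi\,\diag(0_{r-1},I_n)
\]
under the null hypothesis and the alternative, respectively. Since $\epsilon^2r\le c_1$, both belong to $\mathcal C_r$ for small $c_1$, by \eqref{e:taylor}. The first model has $d\ge r$. The second has $\Delta_r\ge\epsilon\|\phi\|$, because every $r$-dimensional subspace contains a unit vector supported on the last $n$ coordinates. Put $a_t=\epsilon\phi(t/T)/(1+\epsilon\phi(t/T))$, and let $\widetilde v$ be an independent copy of $v$. By \eqref{e:gauss},
\[
1+\chi^2=\EE\prod_t\big(1-a_t^2(v'\widetilde v)^2\big)^{-1/2}\le\EE e^{4c_1n(v'\widetilde v)^2}\le(1-8c_1)^{-1/2}.
\]
The last step holds because the even moments of $\sqrt n\,v'\widetilde v$ are at most those of a standard normal variable. Taking $c_1$ small completes the proof. \hfill$\Box$

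\subsection{Auxiliary technical results}\label{s:aux}

\begin{lemma}\label{l:bias}
Let $H$ be bounded with $\int_0^1H=0$. Then $\|\LL H-H\|\le C(b_k(H)+\|H\|k/T)$. If $b_k(H)\le c\|H\|$, then also
\begin{equation}\label{e:bias}
\langle H,\LL H\rangle_o\ge\|H\|^2/4,\qquad \|\LL H\|+\|\LL^*H\|\le C\|H\|.
\end{equation}
\end{lemma}

\begin{proof}
Write $b=b_k(H)$ and $H=G+h$, where $G\in\FF_k$ attains the minimum in $b_k(H)$. Applying \eqref{e:norms} to the indicators of the cells shows that $\|h\|_o,\|h\|_e\le2b$. Also $\|h\|\le b$. We have $\LL G=G-\overline G$, where $\overline G$ is the average over odd times. Polarization of \eqref{e:norms} gives $|\overline G-\int G|\le C\|G\|k/T$, and $|\int G|\le b$. The first claim now follows from $\LL H-H=\LL h-h-\overline G$.

Since $\int H=0$, we have $\|\LL G\|\ge\|H-\overline G\|-b\ge\|H\|-b$. The range of $\LL$ is orthogonal to the constants for $\langle\cdot,\cdot\rangle_o$. Hence, for $b\le c\|H\|$,
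\[
\langle H,\LL H\rangle_o=\langle\LL G+h,\LL G+\LL h\rangle_o\ge\tfrac12(\|H\|-b)^2-Cb\|H\|\ge\|H\|^2/4.
\]
The last claim follows from $\|H\|_o+\|H\|_e\le C\|H\|$ and \eqref{e:norms}.
\end{proof}

The next lemma controls the noise uniformly over subspaces. Its first bound is relative to $\|H^B\|$, however small that norm is.

\begin{lemma}\label{l:uniform}
Let $H\in\FF_k$ be nonrandom, symmetric and $p\times p$, and let $F$ be $F_o$ or $F_e$. In either case of \eqref{e:cases}, each of the following holds with probability at least $1-\gamma$:
\begin{align}
F(H^B)&\le C\sqrt{DT}\,\|H^B\|\quad\text{for all }B\in\St_r,\label{e:unif1}\\
T\|(\LL E)^B\|^2&\le C(k\nu+D)\quad\text{for all }B\in\St_r.\label{e:unif2}
\end{align}
In case (a), the bound \eqref{e:unif1} holds on the whole linear span of the functions $H^B$.
\end{lemma}

\begin{proof}
\emph{Case (a).} By (A), (Y1) and \eqref{e:norms}, $\EE F(G)^2\le CT\|G\|^2$ for symmetric $G\in\FF_k$. Each entry of $H^B$ is a linear combination of the entries of $H$. So the span of the $H^B$ has an orthonormal basis $(G_i)$ with at most $p^4$ elements. On this span, $F(G)^2\le\|G\|^2\sum_iF(G_i)^2$. Also $T\EE\|\LL E\|^2\le CT\EE\|\Pi E\|_e^2\le Ckp^2$. Markov's inequality gives both bounds.

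\emph{Case (b), bound \eqref{e:unif1}.} The Hanson--Wright inequality \citep{rv}, applied to the vector $(Y_1',\ldots,Y_T')'$, gives for nonrandom matrices $G_t$ and $w>0$
\begin{equation}\label{e:hw}
\PP\Big(\Big|\sum_t\langle E_t,G_t\rangle\Big|>C\sqrt w\Big(\sum_t|G_t|^2\Big)^{1/2}+Cw\max_t|G_t|\Big)\le2e^{-w}.
\end{equation}
For $w\ge2$, the $L^w$ norm of the sum is bounded by a threshold of the same form. With \eqref{e:norms}, this implies
\begin{equation}\label{e:moments}
(\EE F(G)^w)^{1/w}\le C(\sqrt{wT}+w\sqrt k)\|G\|,\qquad G\in\FF_k,\ w\ge2.
\end{equation}
This is immediate for the linear terms of $F$. The $L^w$ norm of $(\sum_o\langle E_t,G_t\rangle^2)^{1/2}$ is at most that of $\sum_o\langle E_t,\pm G_t\rangle$ with independent random signs, to which \eqref{e:hw} applies given the signs. Finally, $\langle\overline E,G_t\rangle$ has $L^w$ norm at most $C(\sqrt{w/T}+w/T)|G_t|$, and Minkowski's inequality in $L^{w/2}$ handles the sum of its squares.

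Let $\mathcal U$ be the set of unit vectors $H^B/\|H^B\|$ with $H^B\ne0$. We bound its entropy by the random separation argument of \citet{dudley}. Take $n$ points of $\mathcal U$ at mutual distances at least $\epsilon\in(0,1]$. A uniformly random hyperplane through the origin separates a given pair with probability at least $\epsilon/\pi$. Hence there are $m=D+\lceil2\pi\epsilon^{-1}\log n\rceil$ hyperplanes that avoid all the points and together separate every pair. The side of a hyperplane on which $H^B$ lies is the sign of a polynomial of degree at most $4$ in the $D=pr$ entries of $B$. By \citet{warren}, $m\ge D$ such polynomials produce at most $(16em/D)^D$ sign vectors in $\{\pm1\}^m$. Thus $\lambda=n^{1/D}$ satisfies
\[
\lambda\le16e(2+2\pi\epsilon^{-1}\log\lambda).
\]
As $\log\lambda\le\sqrt\lambda$, we conclude that $n\le(C/\epsilon)^{2D}$.

Now take maximal $2^{-j}$-separated subsets of $\mathcal U$, $j\ge0$, and join successive nearest points. Every element of $\mathcal U$ is then a convergent series whose $j$th term has norm at most $3\cdot2^{-j}$ and lies in a fixed set of size at most $e^{C(j+1)D}$. The expected maximum of $n$ nonnegative variables is at most $n^{1/w}$ times their largest $L^w$ norm. Using \eqref{e:moments} with $w=2(j+1)D$, and $kD\le T$, we get
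\[
\EE\sup_{G\in\mathcal U}F(G)\le C\sum_{j\ge0}2^{-j}(j+1)\sqrt{DT}\le C\sqrt{DT}.
\]
Markov's inequality gives \eqref{e:unif1}.

\emph{Case (b), bound \eqref{e:unif2}.} It suffices to bound $T_e\|B_1'(\Pi E)B_2\|_e^2$ over $p\times r$ matrices $B_1,B_2$ of operator norm at most $1$. By bilinearity, the supremum of the norm is at most twice its maximum over the pairs from a $1/4$-net. There are at most $9^{2D}$ such pairs.

For a fixed pair, $T_e\|B_1'(\Pi E)B_2\|_e^2=\sum_{j=1}^k\eta_j^2$ with independent $\eta_j$. Here $\eta_j$ is the supremum of $\sum_e\langle E_t,B_1G_tB_2'\rangle$ over the $r\times r$ functions $G\in\FF_k$ supported on $J_j$ with $\sum_e|G_t|^2=1$. These functions form a sphere in dimension $\ell r^2$ and satisfy $\max_t|G_t|\le C\sqrt{k/T}\le C/\sqrt D$. A $1/2$-net of the sphere, \eqref{e:hw} and $r^2\le D$ give
\[
\PP\big(\eta_j>C(r+\sqrt x+x/\sqrt D)\big)\le e^{-x},\qquad x\ge0.
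\]
Let $g_j$ be independent standard normal vectors in $\RR^2$, so that $|g_j|^2/2$ is standard exponential. Then $(\sum_j\eta_j^2)^{1/2}$ is stochastically dominated by
\[
C\Big\{r\sqrt k+\Big(\sum_j|g_j|^2\Big)^{1/2}+D^{-1/2}\Big(\sum_j|g_j|^4\Big)^{1/2}\Big\}.
\]
The functions $(\sum_j|g_j|^2)^{1/2}$ and $(\sum_j|g_j|^4)^{1/4}$ are $1$-Lipschitz, with means at most $(2k)^{1/2}$ and $(8k)^{1/4}$. So the last display is at most $C(r\sqrt k+\sqrt x+x/\sqrt D)$ with probability at least $1-2e^{-x}$. Take $x=2D\log9+\log(2/\gamma)$ and sum over the pairs.
\end{proof}

For the last lemma, let $\|\eta\|_{\exp}=\inf\{b>0:\EE e^{|\eta|/b}\le2\}$.

\begin{lemma}\label{l:haar}
Let $H$ be the leading $r\times r$ block of a Haar element $O$ of $SO(q)$, where $1\le r\le q$, and let $t_m=\tr(H^m)$. Then $\|t_m^2\|_{\exp}\le C16^mr/q$ for all $m\ge1$, with an absolute constant $C$.
\end{lemma}

\begin{proof}
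Since $|t_m|\le r$, we may assume $q\ge3$. A function on $SO(q)$ that is $1$-Lipschitz for the Frobenius norm deviates from its mean by more than $x$ with probability at most $2e^{-(q-2)x^2/24}$ \citep[Theorem 5.17]{meckes}. The function $t_m$ is $m\sqrt r$-Lipschitz. Hence $\|(t_m-\EE t_m)^2\|_{\exp}\le Cm^2r/q$.

To bound the mean, we use the Schwinger--Dyson identity. Let $N=O\diag(I_r,0)$, so that $t_m=\tr(N^m)$. With $Q=e_ae_b'-e_be_a'$, the law of $e^{xQ}N$ does not depend on $x$. Differentiating the expected $(a,b)$ entry of its $m$th power at $x=0$ gives
\[
\sum_{i=0}^{m-1}\EE\big[(N^i)_{aa}(N^{m-i})_{bb}-(N^i)_{ab}(N^{m-i})_{ab}\big]=0.
\]
Summing over $a,b$ and separating the term $i=0$, we obtain
\[
(q-1)\EE t_m=\sum_{i=1}^{m-1}\EE\big[\langle N^i,N^{m-i}\rangle-t_it_{m-i}\big].
\]
Both $|\langle N^i,N^{m-i}\rangle|$ and $|t_{m-i}|$ are at most $r$. Thus $|\EE t_m|\le(2r/q)\sum_{i=1}^{m-1}(1+\EE|t_i|)$. With the concentration bound and $r\le q$, this gives
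\[
\EE|t_m|\le C_2m\sqrt{r/q}+2\sum_{i=1}^{m-1}\EE|t_i|
\]
for an absolute constant $C_2$. Since $m+2\sum_{i=1}^{m-1}4^i\le4^m$, induction yields $\EE|t_m|\le C_24^m\sqrt{r/q}$. The lemma follows from $t_m^2\le2(t_m-\EE t_m)^2+2(\EE t_m)^2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Berger and Boos(1994)]{berger}
Berger, R.~L. and D.~D. Boos (1994). P values maximized over a confidence set for the nuisance parameter. \emph{Journal of the American Statistical Association} 89, 1012--1016.

\bibitem[Blythe et~al.(2012)]{blythe}
Blythe, D.~A.~J., P. von B\"unau, F.~C. Meinecke, and K.-R. M\"uller (2012). Feature extraction for change-point detection using stationary subspace analysis. \emph{IEEE Transactions on Neural Networks and Learning Systems} 23, 631--643.

\bibitem[Boucheron et~al.(2013)]{blm}
Boucheron, S., G. Lugosi, and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.

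\bibitem[Dudley(1978)]{dudley}
Dudley, R.~M. (1978). Central limit theorems for empirical measures. \emph{The Annals of Probability} 6, 899--929.

\bibitem[Flumian et~al.(2024)]{flumian}
Flumian, L., M. Matilainen, K. Nordhausen, and S. Taskinen (2024). Stationary subspace analysis based on second-order statistics. \emph{Journal of Computational and Applied Mathematics} 436, 115379.

\bibitem[Ingster and Suslina(2003)]{ingster}
Ingster, Y.~I. and I.~A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

\bibitem[Kim and Ramdas(2024)]{kim}
Kim, I. and A. Ramdas (2024). Dimension-agnostic inference using cross U-statistics. \emph{Bernoulli} 30, 683--711.

\bibitem[Meckes(2019)]{meckes}
Meckes, E.~S. (2019). \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press.

\bibitem[Rudelson and Vershynin(2013)]{rv}
Rudelson, M. and R. Vershynin (2013). Hanson--Wright inequality and sub-gaussian concentration. \emph{Electronic Communications in Probability} 18, no.~82.

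\bibitem[Saarela et~al.(2026)]{saarela}
Saarela, P., K. Nordhausen, J. Pere, and A.~M. Ruiz (2026). Stationary subspace analysis for spatial data. arXiv:2605.19861.

\bibitem[Spokoiny(1996)]{spokoiny}
Spokoiny, V.~G. (1996). Adaptive hypothesis testing using wavelets. \emph{The Annals of Statistics} 24, 2477--2498.

\bibitem[Sundararajan et~al.(2021)]{spp}
Sundararajan, R.~R., V. Pipiras, and M. Pourahmadi (2021). Stationary subspace analysis of nonstationary covariance processes: eigenstructure description and testing. \emph{Bernoulli} 27, 381--418. Numbering refers to arXiv:1904.09420 (April 2019).

\bibitem[Sundararajan and Pourahmadi(2018)]{sp18}
Sundararajan, R.~R. and M. Pourahmadi (2018). Stationary subspace analysis of nonstationary processes. \emph{Journal of Time Series Analysis} 39, 338--355.

\bibitem[Vershynin(2018)]{vershynin}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

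\bibitem[von Bahr and Esseen(1965)]{bahr}
von Bahr, B. and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{The Annals of Mathematical Statistics} 36, 299--303.

\bibitem[von B\"unau et~al.(2009)]{bunau}
von B\"unau, P., F.~C. Meinecke, F.~C. Kir\'aly, and K.-R. M\"uller (2009). Finding stationary subspaces in multivariate time series. \emph{Physical Review Letters} 103, 214101.

\bibitem[Warren(1968)]{warren}
Warren, H.~E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society} 133, 167--178.

\bibitem[Whittle(1960)]{whittle}
Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. \emph{Theory of Probability and Its Applications} 5, 302--305.

\end{thebibliography}

\end{document}
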